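\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Pow}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\SCF}{\boldsymbol{\Phi}}
\newcommand{\cont}{\mathfrak c}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\acl}{acl}

\title{Notions of anonymity for coalition strategy-proof binary social choice in a countably infinite society}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A countably infinite society chooses between two alternatives, voters may be indifferent, and rules are required to be coalition strategy-proof. Basile, Bhaskara Rao and Rao showed that the rules invariant under all permutations of the voters correspond to the upper sets of a countable grid, and that none of them can compare two infinite camps. We study invariance under a smaller group $\Gamma$.

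For closed groups, that is, for the symmetry groups of relational structures on the voters, we prove a dichotomy. In the first case the society consists, up to finitely many voters, of finitely many classes of interchangeable finite households. Every invariant rule is then Borel and comes from an upper set of a countable, finite-dimensional grid. In the second case every rule, anonymous or not, is reproduced by an invariant one after a fixed recoding of the profile. We also prove that a closed group admits a rule that almost surely follows the majority under i.i.d.\ ballots exactly when the stabilizer of some finite set of voters has infinitely many finite orbits. Finally, for an arbitrary group, closed or not, the existence of a Borel invariant rule with this majority property forces the second case of the dichotomy. Hence no group combines a countable grid with a Borel majority rule.
\end{abstract}

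\section{Introduction}

This paper is about the meaning of anonymity when the society is the infinite set $\N=\{1,2,\dots\}$. One of two alternatives, $a$ and $b$, has to be selected. Each voter prefers $a$, prefers $b$, or is indifferent, and no coalition should be able to gain by misreporting.

Basile, Bhaskara Rao and Rao \cite{BBR}, extending the finite geometry of \cite{mss}, settle the case in which anonymity means invariance under every permutation of $\N$. They attach to a coalition its cardinality signature, an element of the chain
\[
T:\qquad 0<1<2<\cdots<\infty<\cdots<2^c<1^c<0^c ,
\]
and prove that the anonymous coalition strategy-proof rules correspond to the upper sets of a countable grid contained in $T\times T$. The description is complete and explicit. It also shows the price of full anonymity, since all profiles with infinitely many voters on each side fall on the single point $(\infty,\infty)$. A society in which $99$ per cent prefer $a$ and the rest prefer $b$ is treated exactly like one with the opposite proportions.

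As is pointed out in \cite{BBR}, full invariance is only one of the possible readings of anonymity. Every group $\Gamma$ of permutations gives another. Our aim is to answer two questions. For which $\Gamma$ does a representation by a countable grid survive? For which $\Gamma$ can a rule follow the majority? One would hope for an intermediate notion of anonymity with both properties.

Several particular groups have been examined before. Fey \cite{Fey} compares three versions of anonymity and uses bounded anonymity to characterize density rules on almost all sets of voters; see also Surekha and Bhaskara Rao \cite{SB}. Mihara \cite{Mihara} and Cato \cite{Cato} study anonymity in Arrovian aggregation with an infinite population, and Lauwers \cite{Lauwers} studies the largest groups compatible with the Pareto principle for utility streams. In finite societies, general symmetry groups of voting rules are considered by Bubboloni and Gori \cite{BG} and by Bartholdi et al.\ \cite{BHJTY}. We do not know of an earlier classification of the groups themselves with respect to the two questions above.

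A natural source of groups is a structure on the society, such as families, districts, dates of birth or a network. Anonymity then requires invariance under the relabellings that preserve the structure. The groups obtained in this way are exactly the \emph{closed} ones. Two of our three main results concern closed groups, and the third concerns all groups. Indifference is admitted throughout, and all rules mentioned below are coalition strategy-proof.

The first result is a dichotomy for closed groups (Theorem \ref{thm:dichotomy}). Call $\Gamma$ \emph{cellular} if, apart from finitely many voters, the society splits into finitely many classes of finite households, and $\Gamma$ permutes the households of each class freely. Then the representation of \cite{BBR} extends, with more coordinates, and every $\Gamma$-anonymous rule is Borel. We prove that every other closed group is \emph{revealing}: on a suitable family of profiles, $\Gamma$-anonymous rules can tell how each of infinitely many blocs of voters has voted. For a revealing group, every rule, anonymous or not, is reproduced by a $\Gamma$-anonymous one after a fixed recoding of the profile. A description of the $\Gamma$-anonymous rules would therefore contain a description of all rules.

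The second result concerns majority (Theorem \ref{thm:majority}). Let the ballots be drawn independently from one distribution, which gives positive probability to both strict preferences. Call a rule \emph{majoritarian} if, whenever one alternative has the larger expected support, it almost surely selects that alternative. A closed group admits a majoritarian rule if and only if the stabilizer of some finite set of voters has infinitely many finite orbits. Otherwise the collapse observed at $(\infty,\infty)$ persists: outside a null set, the outcome depends only on the ballots of a fixed finite set of voters, possibly empty.

The third result shows that the hoped-for intermediate notion does not exist, even among groups that are not closed, as long as the majority rule is to be Borel (Theorem \ref{thm:all}). Suppose that one Borel $\Gamma$-anonymous rule almost surely tells two such ballot distributions apart. Then $\Gamma$ admits a Borel majoritarian rule, and $\Gamma$ is revealing. This applies in particular to finite and to bounded anonymity.

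The dividing line in the first result comes from model theory. Cellular structures were introduced by Schmerl \cite{Schmerl}; see also Macpherson, Pouzet and Woodrow \cite{MPW}. The work closest to ours is that of Braunfeld and Laskowski. They show in \cite{BL1} that a countable structure is cellular if and only if it is $\omega$-categorical and mutually algebraic, and also if and only if it is monadically $\omega$-categorical. In \cite{BL2} they find infinitely many infinite equivalence classes in an expansion by unary predicates of some model of any theory that is not mutually algebraic. Our Lemma \ref{lem:few} is a variant of their characterization, and our use of disjoint tuples owes much to the arrays of Laskowski and Terry \cite{LT}. Two features of the voting problem prevent a direct appeal to these results. First, a single profile with three possible ballots has to carry all the information, with no further predicates or parameters. Second, strategy-proofness makes rules monotone, so it is not enough to produce many non-isomorphic profiles. Already in \cite{BBR}, profiles that are not relabellings of one another are forced to have the same outcome. Our proofs use no model theory.

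The paper is organized as follows. Section \ref{sec:model} presents the model. Section \ref{sec:households} gives the representation for cellular groups, and Section \ref{sec:dichotomy} proves the dichotomy. Section \ref{sec:majority} deals with majority and ends with the resulting division of the closed groups into three families. Section \ref{sec:conclusions} concludes. The longer proofs are collected in Section \ref{sec:proofs}.

\section{The model and basic notation}\label{sec:model}

We code the three preferences on $\{a,b\}$ by the elements of $L=\{-1,0,1\}$, where $1$ stands for $a\succ b$, $0$ for indifference and $-1$ for $b\succ a$. The set of profiles is $\Pow=L^{\N}$, with the product topology and the coordinatewise order. The \emph{supporters} and the \emph{opponents} at $P$ are the members of
\[
D(a,P)=\{i:P_i=1\}\qquad\text{and}\qquad D(b,P)=\{i:P_i=-1\}.
\]
A \emph{rule} is a map $\phi:\Pow\to\{a,b\}$. It is \emph{Borel} if $\phi^{-1}(a)$ is a Borel set. We write $\N_0=\N\cup\{0\}$ and $\cont=2^{\aleph_0}$.

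\begin{definition}[Coalitional strategy-proofness]
A rule $\phi$ is \emph{coalition strategy-proof} (CSP) if there are no profiles $P\ne Q$ such that every voter $i$ with $Q_i\ne P_i$ strictly prefers $\phi(Q)$ to $\phi(P)$ according to $P_i$.
\end{definition}

Throughout, $\Gamma$ is a subgroup of the group $\Sym(\N)$ of all permutations of $\N$. We set $gP=P\circ g^{-1}$, so that $D(a,gP)=gD(a,P)$.

\begin{definition}[$\Gamma$-anonymity]
A rule $\phi$ is \emph{$\Gamma$-anonymous} if $\phi(gP)=\phi(P)$ for all $g\in\Gamma$ and $P\in\Pow$. The class of $\Gamma$-anonymous CSP rules is denoted by $\SCF_\Gamma$.
\end{definition}

The following fact is known \cite{BBM,scw}. We include the short argument.

\begin{lemma}[Monotonicity]\label{lem:mono}
A rule $\phi$ is CSP if and only if $P\le Q$ and $\phi(P)=a$ imply $\phi(Q)=a$.
\end{lemma}

\begin{proof}
Supporters can only lower the profile by misreporting, and opponents can only raise it. So a monotone rule is CSP. Conversely, let $\phi$ be CSP, $P\le Q$ and $\phi(P)=a$. Let $R$ agree with $Q$ on $D(b,P)$ and with $P$ elsewhere. Then $\phi(R)=a$, since otherwise opponents manipulate at $P$. The profiles $R$ and $Q$ differ only on $D(a,Q)$. Hence $\phi(Q)=a$, since otherwise supporters manipulate at $Q$.
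\end{proof}

Write $P\preceq_\Gamma Q$ if $gP\le Q$ for some $g\in\Gamma$. Two profiles have the same \emph{$\Gamma$-signature} if each is $\preceq_\Gamma$ the other. The signatures form a poset $G_\Gamma$. As in \cite{BBR,scw}, an upper set of a poset is called \emph{super order closed} (SOC). By Lemma \ref{lem:mono}, the rules in $\SCF_\Gamma$ correspond one-to-one to the SOC subsets of $G_\Gamma$. In particular, two profiles have the same signature exactly when no rule in $\SCF_\Gamma$ distinguishes them. Any representation of $\SCF_\Gamma$ on a countable grid therefore requires $G_\Gamma$ to be countable.

We recall some terminology on permutation groups; see \cite{Cameron}. The \emph{closure} of $\Gamma$ consists of the permutations that agree on each finite set with some element of $\Gamma$. The group is \emph{closed} if it equals its closure, or equivalently if it is the automorphism group of a relational structure on $\N$. It is \emph{oligomorphic} if it has finitely many orbits on $\N^k$ for every $k$. For a finite set $C$, let $\Gamma_C$ be the subgroup that fixes every member of $C$. The \emph{algebraic closure} $\acl(C)$ is the union of the finite orbits of $\Gamma_C$. It consists of the voters who are identified, up to finitely many possibilities, once the members of $C$ have been named. We use two elementary facts.

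\begin{enumerate}[label=(A\arabic*)]
\item The operator $\acl$ is monotone, $C\subseteq\acl(C)$, and $\acl(gC)=g\acl(C)$ for $g\in\Gamma$. If $C'\subseteq\acl(C)$ is finite, then $\Gamma_{C\cup C'}$ has finite index in $\Gamma_C$, and hence $\acl(C\cup C')=\acl(C)$.
\item $\Gamma$ is oligomorphic if and only if every $\Gamma_C$ has finitely many orbits on $\N$. In this case every $\acl(C)$ is finite.
\end{enumerate}
We also need a classical lemma.

\begin{lemma}[Neumann's separation lemma \cite{Neumann}]\label{lem:neumann}
Let a group act on a set, and let $U$ and $F$ be finite subsets. If every point of $U$ has an infinite orbit, then $gU\cap F=\varnothing$ for some element $g$ of the group.
\end{lemma}

\section{Societies of households: a finite-dimensional representation}\label{sec:households}

We begin with the groups for which the method of \cite{BBR} works.

\begin{definition}[Cellular groups]
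A \emph{household structure} is a partition of $\N$ into a finite set $E$, possibly empty, and \emph{households} $H_{j,n}$ ($1\le j\le s$, $n\in\N$). Every household of class $j$ has the same finite number $d_j\geq 1$ of members, numbered $1,\dots,d_j$. The associated \emph{household group} consists of all permutations that fix $E$ pointwise and map each household onto one of the same class, preserving the numbering. A group is \emph{cellular} if it contains a household group.
\end{definition}

The cardinality signature $\sigma(A)\in T$ of $A\subseteq\N$, introduced in \cite{BBR}, equals $k$ if $A$ has $k$ elements, $k^c$ if $\N\setminus A$ has $k$ elements, and $\infty$ if both sets are infinite. Thus $\sigma(A)\le\sigma(A')$ means that $|A|\le|A'|$ and $|\N\setminus A|\ge|\N\setminus A'|$.

Fix a household structure, and let $P_{j,n}\in L^{d_j}$ be the joint ballot of $H_{j,n}$ at $P$. For each class $j$ and each nonempty proper SOC subset $X$ of $L^{d_j}$, put
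\[
\chi_{j,X}(P)=\sigma\bigl(\{n:P_{j,n}\in X\}\bigr).
\]
If $d$ is the number of such pairs $(j,X)$, we obtain a \emph{character}, in the terminology of \cite{scw}:
\[
\chi:\Pow\to L^E\times T^d,\qquad \chi(P)=\bigl(P|_E,\ (\chi_{j,X}(P))_{j,X}\bigr).
\]
Its range $G$, ordered coordinatewise, is a countable grid. The next lemma extends \cite[Lemma 5.4]{BBR}.

\begin{lemma}[Permutation lemma for households]\label{lem:perm}
We have $\chi(P)\le\chi(Q)$ if and only if $hP\le Q$ for some $h$ in the household group.
\end{lemma}

\begin{proof}
See Appendix \ref{app:perm}.
\end{proof}

For $C\subseteq G$, let $\phi_C$ select $a$ exactly when $\chi(P)\in C$. Call $C$ \emph{$\Gamma$-stable} if $\chi(P)\in C$ implies $\chi(gP)\in C$ for all $g\in\Gamma$. When $\Gamma$ is the household group itself, every subset is stable.

\begin{theorem}[Grid representation]\label{thm:grid}
Let $\Gamma$ contain the household group. Then $\phi\in\SCF_\Gamma$ if and only if $\phi=\phi_C$ for a $\Gamma$-stable SOC subset $C$ of $G$, which is unique. In particular, $G_\Gamma$ is countable and every rule in $\SCF_\Gamma$ is Borel.
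\end{theorem}

\begin{proof}
Since $\chi$ is monotone, $\phi_C\in\SCF_\Gamma$ for every stable SOC set $C$. Conversely, let $\phi\in\SCF_\Gamma$. By Lemma \ref{lem:perm}, $\chi(P)\le\chi(Q)$ implies $P\preceq_\Gamma Q$. Hence $C=\chi(\phi^{-1}(a))$ is SOC and $\phi=\phi_C$. The set $C$ is stable by anonymity, and unique because $\chi$ is onto $G$. Finally, $\chi$ has countably many fibres, each of which is Borel and consists of profiles with the same $\Gamma$-signature.
\end{proof}

With $E=\varnothing$ and a single class of one-person households, the two coordinates are $\sigma(D(a,P))$ and $\sigma(\N\setminus D(b,P))$, and we recover \cite[Theorem 5.3]{BBR}.

\section{Revealing groups and the dichotomy}\label{sec:dichotomy}

We now describe the opposite situation, in which an anonymous rule can recover identities from the profile.

\begin{definition}[Revealing groups]\label{def:rev}
Let $P^\varnothing$ be a profile and let $B_1,B_2,\dots$ be pairwise disjoint sets of voters, called \emph{blocs}, who are indifferent at $P^\varnothing$. For $S\subseteq\N$, let $P^S$ be obtained from $P^\varnothing$ by turning the members of $\bigcup_{n\in S}B_n$ into supporters. The group $\Gamma$ is \emph{revealing} if, for some such profile and blocs, there are Borel rules $\psi_1,\psi_2,\ldots\in\SCF_\Gamma$ with
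\[
\psi_n(P^S)=a\iff n\in S\qquad\text{for all } n\in\N,\ S\subseteq\N .
\]
\end{definition}

By monotonicity, it is enough to check that for every $n$
\begin{equation}\label{eq:test}
\psi_n\bigl(P^{\{n\}}\bigr)=a\qquad\text{and}\qquad\psi_n\bigl(P^{\N\setminus\{n\}}\bigr)=b .
\end{equation}

\begin{example}[A federation]\label{ex:fed}
Divide the society into infinitely many infinite districts, and let $\Gamma$ consist of the permutations that map districts onto districts. At $P^\varnothing$, let the $n$th district contain exactly $n$ supporters, and let $B_n$ be one indifferent voter of that district. Let $\psi_n$ select $b$ if and only if at least $n$ districts contain at most $n$ supporters each. This rule is Borel, CSP and $\Gamma$-anonymous. At $P^S$ the first $n-1$ districts always count, those after the $n$th never do, and the $n$th counts exactly when $n\notin S$. So $\Gamma$ is revealing.
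\end{example}

\begin{proposition}[Universality]\label{prop:univ}
Let $\Gamma$ be revealing. There is a continuous monotone injection $e:\Pow\to\Pow$ such that every CSP rule $\phi$ can be written as $\phi=\widehat\phi\circ e$ with $\widehat\phi\in\SCF_\Gamma$. If $\phi$ is Borel, $\widehat\phi$ can be taken Borel. Moreover $|G_\Gamma|=\cont$ and $|\SCF_\Gamma|=2^{\cont}$, so some rules in $\SCF_\Gamma$ are not Borel.
\end{proposition}

\begin{proof}
Represent each voter by two blocs: put $e(P)=P^{S(P)}$, where
\[
S(P)=\{2i-1:P_i\ge0\}\cup\{2i:P_i=1\}.
\]
Define $r:\Pow\to\Pow$ by letting $r(Q)_i+1$ be the number of rules among $\psi_{2i-1},\psi_{2i}$ that select $a$ at $Q$. Then $r$ is Borel, monotone and $\Gamma$-invariant, and $r\circ e$ is the identity. Take $\widehat\phi=\phi\circ r$.

Next, $P^S\preceq_\Gamma P^{S'}$ holds only if $S\subseteq S'$. The sets $S$ that contain exactly one of $2i-1,2i$ for every $i$ thus give an antichain of size $\cont$ in $G_\Gamma$. Distinct subsets of an antichain generate distinct SOC sets, whereas there are only $\cont$ Borel sets.
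\end{proof}

We can now state the main theorem.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
A closed group is either cellular or revealing, and not both. Consequently, for a closed group $\Gamma$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ is cellular;
\item $G_\Gamma$ is countable;
\item $|G_\Gamma|<\cont$;
\item every $\Gamma$-anonymous CSP rule is Borel;
\item there are fewer than $2^{\cont}$ $\Gamma$-anonymous CSP rules.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas, none of which assumes that $\Gamma$ is closed.

\begin{lemma}\label{lem:nonolig}
A group that is not oligomorphic is revealing.
\end{lemma}

\begin{proof}
By (A2), some $\Gamma_C$ has infinitely many orbits. It has finite index in $\{g\in\Gamma:gC=C\}$, so the latter group also has infinitely many orbits $B_1,B_2,\dots$ on $\N\setminus C$. These are the blocs. At $P^\varnothing$, the members of $C$ are opponents and everybody else is indifferent. Choose $v_n\in B_n$, and let $\psi_n(Q)=a$ if and only if
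\[
D(b,Q)\subseteq gC\quad\text{and}\quad gv_n\in D(a,Q)\qquad\text{for some }g\in\Gamma .
\]
This rule is monotone and $\Gamma$-anonymous. It is Borel because there are only countably many pairs $(gC,gv_n)$. At $Q=P^S$ the first condition says that $gC=C$, and then $gv_n\in B_n$. Hence $\psi_n(P^S)=a$ if and only if $n\in S$.
\end{proof}

Suppose now that $\Gamma$ is oligomorphic. The set $K=\acl(\varnothing)$ is finite and invariant. Therefore $\Lambda=\Gamma_K$ is a normal subgroup of finite index, and it is oligomorphic too.

\begin{definition}[Twins]
A finite set $U$ \emph{separates} the voters $v$ and $w$ if no element of $\Lambda_U$ maps $v$ to $w$. For $k\geq 1$, write $v\approx_kw$ if there is a finite set $F$ such that no set of at most $k$ voters disjoint from $F$ separates $v$ and $w$. The voters are \emph{twins} if $v\approx_kw$ for every $k$.
\end{definition}

If the tuple $u$ lists $U$, separation means that $(v,u)$ and $(w,u)$ lie in different $\Lambda$-orbits. A finite superset of a separating set is separating. Since $\Lambda$ is normal, separation is preserved by $\Gamma$. Hence each $\approx_k$ is a $\Gamma$-invariant equivalence relation, and so is the twin relation. In Example \ref{ex:fed}, the twin classes are the districts. For the order-preserving permutations of $\mathbb Q$, they are singletons.

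\begin{lemma}[Infinitely many twin classes]\label{lem:many}
An oligomorphic group with infinitely many twin classes is revealing.
\end{lemma}

\begin{proof}
See Appendix \ref{app:many}.
\end{proof}

The idea is to use the supporters to measure a distance between opponents, namely the number of disjoint $k$-element sets of supporters that separate them. Raising the profile removes opponents and increases distances. So the rule that selects $b$ when there is a large group of mutually close opponents is monotone. Ramsey's theorem provides profiles on which these distances can be controlled.

\begin{lemma}[Finitely many twin classes]\label{lem:few}
The closure of an oligomorphic group with finitely many twin classes is cellular.
\end{lemma}

\begin{proof}
See Appendix \ref{app:few}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
By Lemmas \ref{lem:nonolig}, \ref{lem:many} and \ref{lem:few}, a closed group is cellular or revealing. In the first case (ii)--(v) hold by Theorem \ref{thm:grid}. In the second case they all fail by Proposition \ref{prop:univ}.
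\end{proof}

A group is \emph{primitive} if it preserves no partition of the society other than the two trivial ones. This holds, for instance, if any ordered pair of distinct voters can be mapped to any other. Among such notions of anonymity, the theorem singles out the one used in \cite{BBR}.

\begin{corollary}[A characterization of full anonymity]
The only closed primitive group for which $G_\Gamma$ is countable is $\Sym(\N)$.
\end{corollary}

\begin{proof}
Such a group is cellular, so it contains a non-identity permutation that moves finitely many voters. By the Jordan--Wielandt theorem \cite[Section 3.3]{DM}, an infinite primitive group with such an element contains all even permutations of finite support. The closure of these is $\Sym(\N)$.
\end{proof}

\begin{remark}\label{rem:closed}
For an arbitrary group, the three lemmas show that either $\Gamma$ is revealing or its closure is cellular. The dichotomy itself needs closedness. Let $\Gamma$ be the stabilizer of a free ultrafilter $\mathcal U$. The rule that selects $a$ when $D(a,P)\in\mathcal U$ belongs to $\SCF_\Gamma$ and is not Borel, so $\Gamma$ is not cellular. Now let $P$ and $Q$ have the same number of ballots of each kind, and let both equal the same ballot on a set in $\mathcal U$. Split that set into two infinite parts, and let $Y$ be the part that lies in $\mathcal U$. Some permutation that fixes $Y$ pointwise maps $P$ to $Q$, and it belongs to $\Gamma$. Thus $G_\Gamma$ is countable, and $\Gamma$ is not revealing either.
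\end{remark}

\section{Anonymity and majority}\label{sec:majority}

Asymptotic density depends on the enumeration of the voters. To speak of majorities without an enumeration, we use random profiles, as in Condorcet's jury theorem. Let
\[
\Delta=\{(p,q):p>0,\ q>0,\ p+q\le1\}.
\]
For $(p,q)\in\Delta$, let $\mu_{p,q}$ be the law of a profile in which the voters are, independently, supporters with probability $p$ and opponents with probability $q$. ``Almost surely'' means ``on a Borel set of measure one'', so the next definition also applies to rules that are not Borel.

\begin{definition}
A rule is \emph{majoritarian} if, for every $(p,q)\in\Delta$, it selects $\mu_{p,q}$-almost surely $a$ when $p>q$ and $b$ when $p<q$. It is \emph{informative} if it selects $a$ almost surely under some $\mu_{p,q}$ and $b$ almost surely under some $\mu_{p',q'}$, with $(p,q),(p',q')\in\Delta$.
\end{definition}

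Being informative is a very weak demand. It is met by any rule that tells $99$ per cent support from $99$ per cent opposition in the way just described.

\subsection{Closed groups}

\begin{theorem}[Majority or collapse]\label{thm:majority}
Let $\Gamma$ be closed, and let $K=\acl(\varnothing)$.
\begin{enumerate}[label=(\roman*)]
\item If $\acl(C)$ is infinite for some finite $C$, then $\SCF_\Gamma$ contains a Borel majoritarian rule.
\item Otherwise there is a Borel set $\Pow^*\subseteq\Pow$, of measure one for every $\mu_{p,q}$ with $(p,q)\in\Delta$, such that any two profiles in $\Pow^*$ that agree on the finite set $K$ have the same $\Gamma$-signature. In this case no rule in $\SCF_\Gamma$, Borel or not, is informative.
\end{enumerate}
\end{theorem}

For $\Gamma=\Sym(\N)$, the set $\Pow^*$ constructed below is the fibre over the point $(\infty,\infty)$ of \cite{BBR}. Part (ii) depends on the following lemma. Its proof is a back-and-forth argument of the kind familiar from the random graph and from generic predicates \cite{Cameron,CP}.

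\begin{lemma}[Random coalitions]\label{lem:rich}
Let $\Gamma$ be closed, with $\acl(C)$ finite for every finite $C$. There is a Borel family $\mathcal R$ of subsets of $\N$ with two properties. First, for $0<t<1$, a random set that contains each voter independently with probability $t$ belongs to $\mathcal R$ almost surely. Second, for $A,A'\in\mathcal R$ there is $g\in\Gamma_K$ with $g(A\setminus K)=A'\setminus K$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:rich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:majority}]
(i) Choose nonempty finite $\Gamma_C$-invariant sets $F_1\subsetneq F_2\subsetneq\cdots$. Let $\phi(P)=a$ if and only if
\[
\liminf_{n\to\infty}\frac1{|F_n|}\sum_{i\in gF_n}P_i>0\qquad\text{for some }g\in\Gamma .
\]
This rule is monotone and $\Gamma$-anonymous. The sequence $(gF_n)_n$ depends only on $g|_C$, so only countably many sequences occur, and $\phi$ is Borel. By the strong law of large numbers, $\mu_{p,q}$-almost surely the averages tend to $p-q$ along all of these sequences.

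(ii) Let $\Pow^*$ consist of the profiles $P$ for which both $D(a,P)$ and $\N\setminus D(b,P)$ lie in $\mathcal R$. It has measure one for every $\mu_{p,q}$. Let $P,Q\in\Pow^*$ agree on $K$. Apply Lemma \ref{lem:rich} to $A=\N\setminus D(b,P)$ and $A'=D(a,Q)$. The resulting $g$ fixes $K$ pointwise, and for each $i\notin K$ either $P_i=-1$ or $Q_{g(i)}=1$. Hence $gP\le Q$. By symmetry, $P$ and $Q$ have the same signature.

It follows that every rule in $\SCF_\Gamma$ is constant on $\{P\in\Pow^*:K\subseteq D(a,P)\}$. This set has positive measure for every $\mu_{p,q}$, so the rule is not informative.
\end{proof}

\subsection{Arbitrary groups}

Remark \ref{rem:closed} shows that groups that are not closed can have a countable $G_\Gamma$ for new reasons. One might therefore look among them for a group that also admits a majority rule. For Borel rules, the next theorem excludes this.

\begin{theorem}[Majority forces universality]\label{thm:all}
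Let $\Gamma$ be any group of permutations of $\N$. If $\SCF_\Gamma$ contains a Borel informative rule, then it contains a Borel majoritarian rule, and $\Gamma$ is revealing. In particular, if $|G_\Gamma|<\cont$, then no Borel rule in $\SCF_\Gamma$ is informative.
\end{theorem}

\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

Since nothing is known about $\Gamma$, the new rules have to be built from the given one. We do this by adding independent noise to the ballots, an operation that commutes with every permutation.

\begin{example}[Finite and bounded anonymity]
Bounded anonymity \cite{Fey} is invariance under the L\'evy group, which consists of the permutations $g$ with $|\{i\le n:g(i)>n\}|/n\to0$. The rule that selects $a$ when $\liminf_n\frac1n\sum_{i\le n}P_i>0$ is Borel, CSP, majoritarian and invariant under this group. So the L\'evy group is revealing, and so is its subgroup of permutations of finite support. By Theorem \ref{thm:all}, this cannot be remedied by enlarging the group, unless all Borel informative rules are given up.
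\end{example}

\subsection{The three families and prototypical examples}

\begin{corollary}[Classification of closed notions of anonymity]\label{cor:three}
Every closed group $\Gamma$ belongs to exactly one of the following families.
\begin{enumerate}[label=\Roman*.]
\item $\Gamma$ is cellular. Then $\SCF_\Gamma$ has the grid representation of Theorem \ref{thm:grid} and contains no informative rule.
\item $\Gamma$ is not cellular, and every finite set has finite algebraic closure. Then $\Gamma$ is revealing, and $\SCF_\Gamma$ contains no informative rule.
\item Some finite set has infinite algebraic closure. Then $\Gamma$ is revealing, and $\SCF_\Gamma$ contains a Borel majoritarian rule.
\end{enumerate}
\end{corollary}

\begin{proof}
Under a household group, the orbit of a tuple is determined by its entries in $E$, the class and number of each other entry, and which entries share a household. So cellular groups are oligomorphic, and their algebraic closures are finite by (A2). Now apply Theorems \ref{thm:dichotomy} and \ref{thm:majority}.
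\end{proof}

Family I contains full anonymity, anonymity within finitely many types of voters, and the symmetries of a society of couples.

Family II contains the federation of Example \ref{ex:fed} and the order-preserving permutations of a society indexed by $\mathbb Q$. In both cases $\acl(C)=C$. The first group is revealing, and the second is not cellular because its only element of finite support is the identity. In these societies an anonymous rule can single out any one of infinitely many blocs, yet none is informative.

Family III contains anonymity within each of infinitely many finite generations, the translations of a society indexed by $\mathbb Z$, and the automorphisms of any connected network in which every voter has finitely many neighbours. In each case the algebraic closure of one voter is the whole society.

\section{Conclusions}\label{sec:conclusions}

Among the notions of anonymity that come from a structure on the society, we have found exactly how far the grid representation of \cite{BBR} extends. It holds for societies of households. For every other closed group, the anonymous CSP rules reproduce all CSP rules. Majority is governed by a second dividing line, the finiteness of algebraic closures. For no group at all is a countable grid compatible with a Borel majoritarian rule, so the collapse at $(\infty,\infty)$ is not a defect that a better choice of the group would remove at no cost.

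Two questions remain open. Our constructions use all three ballots, and we do not know whether conditions (i), (ii) and (iv) of Theorem \ref{thm:dichotomy} remain equivalent when preferences must be strict. Also, for groups that are not closed, we have no structural criterion for the existence of a Borel majoritarian rule.

\section{Appendix: proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:perm}}\label{app:perm}

If $hP\le Q$, then $\chi(P)=\chi(hP)\le\chi(Q)$. Conversely, let $\chi(P)\le\chi(Q)$. Then $P\le Q$ on $E$, and the classes can be treated separately. Fix $j$ and put $x(n)=P_{j,n}$, $y(n)=Q_{j,n}$. For every SOC set $X\subseteq L^{d_j}$, with complement $X^c$,
\[
|x^{-1}(X)|\le|y^{-1}(X)|\qquad\text{and}\qquad|y^{-1}(X^c)|\le|x^{-1}(X^c)| .
\]
We need a permutation $\pi$ of $\N$ with $x(n)\le y(\pi(n))$ for all $n$.

Call $m$ a partner of $n$ if $x(n)\le y(m)$. Let $J\subseteq\N$, and let $X$ be the SOC set generated by $x(J)$. The partners of the members of $J$ form the set $y^{-1}(X)$, so there are at least $|x^{-1}(X)|\ge|J|$ of them. Let $J_0$ be the set of indices with finitely many partners. As $x$ takes finitely many values, the members of $J_0$ have finitely many partners altogether, so $J_0$ is finite. Hall's marriage theorem gives them distinct partners. The other indices have infinitely many partners and can be given unused ones in turn. We obtain an injection $f:\N\to\N$ with $x(n)\le y(f(n))$.

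Exchanging $x$ and $y$ and reversing the order, we obtain in the same way an injection $f'$ with $x(f'(m))\le y(m)$. The Cantor--Bernstein construction yields a bijection $\pi$ such that, for each $n$, either $\pi(n)=f(n)$ or $f'(\pi(n))=n$. In both cases $x(n)\le y(\pi(n))$. \qed

\subsection{Proof of Lemma \ref{lem:many}}\label{app:many}

The relations $\approx_k$ decrease with $k$, and each is a union of some of the finitely many orbits of $\Gamma$ on pairs. So the twin relation equals $\approx_k$ for some $k$, which we fix. Choose $v_1,v_2,\dots$ in distinct twin classes.

\medskip\noindent\emph{Step 1: a homogeneous family of separating sets.}
Enumerate the triples $j<l<r$ of positive integers. For each in turn, choose a tuple $u(j,l,r)$ of $k$ distinct voters that separates $v_j$ and $v_l$, and avoids $v_1,\dots,v_r$ and all tuples chosen earlier. This is possible because $v_j\not\approx_kv_l$. We identify a tuple with the set of its entries when convenient.

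Consider $(k+1)$-tuples each of whose entries is specified either as some $v_j$ or as a given coordinate of some $u(j,l,r)$. Such a specification involves at most $3k+3$ indices. Its \emph{pattern} records the kind of each entry and the relative order of the indices, including equalities. There are finitely many patterns, and finitely many $\Lambda$-orbits on $\N^{k+1}$. By Ramsey's theorem, applied once for each pattern, there is an infinite set of indices on which the $\Lambda$-orbit depends only on the pattern. After renumbering, we may assume that this set is $\N$.

Let $j<l<r<m$ and $u=u(j,l,r)$. Then $v_m$ is not an entry of $u$, since otherwise the same entry would also equal $v_{m+1}$. So the tuples avoid all the $v$'s. Moreover, $(v_j,u)$ and $(v_l,u)$ lie in different $\Lambda$-orbits, so $u$ separates $v_m$ from at least one of $v_j,v_l$. By homogeneity, either it always separates $v_m$ from $v_j$, or it always separates $v_m$ from $v_l$. Put $w(j,l)=v_j$ if the former holds, and $w(j,l)=v_l$ otherwise.

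\medskip\noindent\emph{Step 2: the profiles.}
Define $c_0=0$ and, for $n\geq 1$,
\[
t_n=2k(c_0+\dots+c_{n-1})+2kc_{n-1},\qquad c_n=t_n+1 .
\]
The sequence $(c_n)$ is strictly increasing. Cut $\N$ into consecutive intervals $M_1,M_2,\dots$ with $|M_{2n-1}|=|M_{2n}|=c_n+2$. If $j<l$ are the first two elements of $M_i$, put $w_i=w(j,l)$, and let \emph{row $i$} consist of the sets $u(j,l,r)$ with $r\in M_i$, $r>l$. Rows $2n-1$ and $2n$ thus contain $c_n$ sets each. For $i<i'$ we have:
\begin{enumerate}[label=(\alph*)]
\item every set in row $i$ separates $w_i$ and $w_{i'}$;
\item no $k$-element set of voters taken from the rows after row $i'$ separates $w_i$ and $w_{i'}$.
\end{enumerate}
Property (a) follows from the choice of $w(j,l)$. For (b), if $u$ lists such a set, then $(w_i,u)$ and $(w_{i'},u)$ have the same pattern.

At $P^\varnothing$, the opponents are $w_1,w_2,\dots$. In each of the rows $2n-1$ and $2n$, the members of the first $c_{n-1}$ sets are supporters. All other voters are indifferent. The bloc $B_n$ is the union of the remaining sets of rows $2n-1$ and $2n$.

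\medskip\noindent\emph{Step 3: the rules.}
For a profile $Q$, let $\nu_Q(v,w)$ be the supremum of the sizes of families of pairwise disjoint $k$-element subsets of $D(a,Q)$, each of which separates $v$ and $w$. Let $\psi_n(Q)=b$ if and only if there is a set $W\subseteq D(b,Q)$ with
\[
|W|=2n\qquad\text{and}\qquad\nu_Q(v,w)\le t_n\ \text{ for all }v,w\in W .
\]
This rule is $\Gamma$-anonymous, because $\Gamma$ preserves separation. It is monotone, because a set $W$ that works for $Q$ works for every smaller profile. It is Borel, because for each of the countably many $W$ the condition on $Q$ is closed.

We check \eqref{eq:test}. At $P^{\N\setminus\{n\}}$, the first $2n$ rows contain exactly $t_n$ supporters. By (b), every $k$-element set of supporters that separates two of $w_1,\dots,w_{2n}$ contains one of these. So $W=\{w_1,\dots,w_{2n}\}$ works, and $\psi_n$ selects $b$.

At $P^{\{n\}}$, every row $i\ge2n-1$ contains at least $c_n$ sets that consist of supporters. Given any $2n$ opponents, let $i<i'$ be the two largest of their indices. Then $i\ge2n-1$, and (a) gives $\nu_{P^{\{n\}}}(w_i,w_{i'})\ge c_n>t_n$. So $\psi_n$ selects $a$. \qed

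\subsection{Proof of Lemma \ref{lem:few}}\label{app:few}

By (A1), $\acl(C)$ is also the union of the finite orbits of $\Lambda_C=\Gamma_{C\cup K}$. For $v\notin K$, put $H(v)=\acl(\{v\})\setminus K$. This is a finite set that contains $v$, and $gH(v)=H(gv)$ for $g\in\Gamma$.

\medskip\noindent\emph{Step 1: if $U$ is finite and $v\in\acl(U)\setminus K$, then $U$ meets $H(v)$.}
The $\Gamma$-orbit of $v$ is infinite, so it meets some twin class in an infinite set. An element of $\Gamma$ maps that class onto the class of $v$. Hence $v$ has infinitely many twins.

We may remove $K$ from $U$ without changing $\Lambda_U$. Suppose that $U$ misses $H(v)$, and therefore misses $\acl(\{v\})$. Let $m$ be the size of the finite $\Lambda_U$-orbit of $v$. Choose $m+1$ twins of $v$, and a finite set $F$ such that no set of at most $|U|$ voters outside $F$ separates $v$ from any of them. By Lemma \ref{lem:neumann}, some $g\in\Lambda_{\{v\}}$ satisfies $gU\cap F=\varnothing$. The $\Lambda_{gU}$-orbit of $v=gv$ has size $m$, but it contains the $m+1$ twins. This is a contradiction.

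\medskip\noindent\emph{Step 2: the households.}
Step 1, applied to singletons, shows that $v\in H(w)$ implies $w\in H(v)$. By (A1) we then have $H(v)=H(w)$. So the sets $H(v)$ partition $\N\setminus K$; call them cells. Step 1 also gives, for $v,w\notin K$,
\begin{equation}\label{eq:acl}
\acl(\{v,w\})=K\cup H(v)\cup H(w).
\end{equation}

\noindent\emph{Step 3: moving one cell.}
Let $v,w\notin K$ be twins in different cells. We claim that there is a bijection $\theta:H(v)\to H(w)$ with the following property:
\begin{quote}
$(*)$ for every finite $U$ disjoint from $H(v)\cup H(w)$, some element of $\Lambda_U$ agrees with $\theta$ on $H(v)$.
\end{quote}
Let $U$ be such a set; again we may remove $K$ from it. Suppose that $U$ separates $v$ and $w$. Then so does $gU$ for every $g\in\Lambda_{\{v,w\}}$. By \eqref{eq:acl} and Lemma \ref{lem:neumann}, $gU$ can be made to avoid any finite set, which is impossible for twins. Hence some $g_U\in\Lambda_U$ maps $v$ to $w$, and therefore maps $H(v)$ onto $H(w)$. Now let $U$ run through an increasing sequence of finite sets with union $\N\setminus(H(v)\cup H(w))$. One of the finitely many bijections from $H(v)$ to $H(w)$ is the restriction of $g_U$ infinitely often, and it satisfies $(*)$.

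\medskip\noindent\emph{Step 4: the household structure.}
Choose a representative in each cell, and put two cells in the same class if their representatives are twins. There are finitely many classes. Let $E$ be the union of $K$ and of the cells in finite classes. The other cells are the households. In each infinite class choose one household, the \emph{hub}, and number its members. Transfer the numbering to every other household of the class by a bijection given by Step 3.

Let $h$ belong to the resulting household group, and let $Y$ be the union of $E$ and finitely many households. It remains to find an element of $\Gamma$ that agrees with $h$ on $Y$. A \emph{placement} is an injection $Y\to\N$ that fixes $E$ pointwise and maps each household in $Y$ onto one of the same class, preserving the numbering. Households in its image are \emph{occupied}. A \emph{move} transfers the occupant of a hub to an unoccupied household of the same class, or the reverse. By $(*)$, applied with $U$ equal to the rest of the image, a move amounts to composing the placement with an element of $\Gamma$.

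Any two placements are connected by moves. Indeed, assign to each household in $Y$ its own target of the same class, which is not a hub and is unoccupied in both placements. Starting from either placement, first move the occupants of the hubs to their targets. Then move the others to their targets one at a time, through the hub. Both placements lead to the same one, and moves are reversible. In particular $h|_Y$ is connected to the identity placement, so it is the restriction of an element of $\Gamma$. \qed

\subsection{Proof of Lemma \ref{lem:rich}}\label{app:rich}

Call a finite set $C$ \emph{saturated} if $\acl(C)=C$. By (A1), every $\acl(C)$ is saturated, and every saturated set contains $K$. Let $A\in\mathcal R$ if, for every saturated $C$, every finite $U$ disjoint from $C$ and every $U'\subseteq U$,
\[
A\cap hU=hU'\qquad\text{for some }h\in\Gamma_C .
\]
These are countably many open conditions, so $\mathcal R$ is Borel. By Lemma \ref{lem:neumann}, there are $h_1,h_2,\ldots\in\Gamma_C$ for which the sets $h_nU$ are pairwise disjoint. For a random $A$, the events $A\cap h_nU=h_nU'$ are independent and have the same positive probability. So one of them occurs almost surely. This proves the first property.

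Let $A,A'\in\mathcal R$. Call $(g,C)$ \emph{good} if $g\in\Gamma_K$, $C$ is saturated, and
\[
i\in A\iff g(i)\in A'\qquad\text{for all }i\in C\setminus K .
\]
The pair $(\mathrm{id},K)$ is good. Given a good pair $(g,C)$ and a voter $v$, put
\[
C'=\acl(C\cup\{v\}),\qquad U=g(C'\setminus C),\qquad U'=g\bigl(A\cap(C'\setminus C)\bigr).
\]
Since $gC$ is saturated and disjoint from $U$, there is $h\in\Gamma_{gC}$ with $A'\cap hU=hU'$. Then $(hg,C')$ is good, $v\in C'$, and $hg$ agrees with $g$ on $C$. Applying the same step to $(g^{-1},gC)$, with $A$ and $A'$ exchanged, we can also put any given voter into the image.

Alternating the two steps, we obtain an increasing sequence of finite maps $g|_C$ whose union is a permutation of $\N$. It fixes $K$ pointwise and maps $A\setminus K$ onto $A'\setminus K$. It belongs to $\Gamma$ because $\Gamma$ is closed. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}

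Let $\phi\in\SCF_\Gamma$ be Borel, equal to $a$ almost surely under $\mu_{p,q}$ and to $b$ almost surely under $\mu_{p',q'}$.

\medskip\noindent\emph{Step 1: a threshold.}
Let $\F_0$ be the family of sets $A$ such that $\phi$ selects $a$ when the members of $A$ are supporters and all other voters are opponents. Put
\[
\F=\{A:A\setminus F\in\F_0\text{ for every finite }F\}.
\]
This family is Borel, SOC, $\Gamma$-invariant and closed under finite modifications. For $t\in[0,1]^\N$, let $\Psi(t)$ be the probability that a random set, containing each voter $i$ independently with probability $t_i$, belongs to $\F$. The function $\Psi$ is Borel, nondecreasing and $\Gamma$-invariant, and it is unaffected by changing finitely many coordinates. By Kolmogorov's zero--one law, its values are $0$ and $1$. We identify a number with the corresponding constant sequence.

By monotonicity of $\phi$, we have $\N\setminus D(b,P)\in\F_0$ almost surely under $\mu_{p,q}$. Removing a finite set $F$ from this random set has the same effect on its law as conditioning on the event $F\subseteq D(b,P)$, which has positive probability. Hence $\Psi(1-q)=1$. Likewise $D(a,P)\notin\F_0$ almost surely under $\mu_{p',q'}$, so $\Psi(p')=0$. Thus there is $\tau\in(0,1)$ such that $\Psi$ equals $0$ on constants below $\tau$ and $1$ on constants above $\tau$. Put $\delta=\min(\tau,1-\tau)/12$.

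\medskip\noindent\emph{Step 2: new rules.}
For a nondecreasing map $\omega:L\to[0,1]$, define
\[
\psi_\omega(P)=a\iff\Psi\bigl((\omega(P_i))_i\bigr)=1 .
\]
This is a Borel rule in $\SCF_\Gamma$. Suppose that the ballots $P_i$ are random and independent, not necessarily with the same law. If we first draw $P$ and then include each voter $i$ with probability $\omega(P_i)$, the inclusions are independent, with probabilities $\mathbb E\,\omega(P_i)$. So the expectation of $\Psi((\omega(P_i))_i)$ is $\Psi((\mathbb E\,\omega(P_i))_i)$. Since $\Psi$ takes only the values $0$ and $1$, almost surely
\begin{equation}\label{eq:mean}
\psi_\omega(P)=a\iff\Psi\bigl((\mathbb E\,\omega(P_i))_i\bigr)=1 .
\end{equation}
For $\omega(z)=\tau+\delta z$, the mean under any $\mu_{p,q}$ is $\tau+\delta(p-q)$. So this $\psi_\omega$ is majoritarian. It remains to show that $\Gamma$ is revealing.

\medskip\noindent\emph{Step 3: generic values.}
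For $x,y\in[0,1]$, let $t(A;x,y)$ be the sequence equal to $y$ on $A$ and to $x$ elsewhere. A Borel subset of $2^\N$ that is closed under finite modifications is meagre or comeagre \cite[Theorem 8.47]{Kechris}. So $\Psi(t(A;x,y))$ has a constant value $\gamma(x,y)$ for comeagrely many $A$. The function $\gamma$ is nondecreasing. It is symmetric, since complementation is a homeomorphism of $2^\N$.

We may assume that $\gamma(\tau-\delta,\tau+\delta)=1$. Otherwise replace $\F$ by its dual $\{A:\N\setminus A\notin\F\}$, which is again Borel, SOC, $\Gamma$-invariant and closed under finite modifications. This replaces $\Psi(t)$ by $1-\Psi(1-t)$, $\tau$ by $1-\tau$, and $\gamma(x,y)$ by $1-\gamma(1-x,1-y)$. It leaves $\delta$ unchanged, and by symmetry the value in question becomes $1$. Step 2 applies to the dual family as well.

Put $x=\tau-\delta$ and $y^*=\inf\{y:\gamma(x,y)=1\}$. Then $\gamma(x,y)$ equals $0$ for $y<y^*$ and $1$ for $y>y^*$. If $y<\tau$, then $t(A;x,y)$ is bounded by a constant below $\tau$, so $\gamma(x,y)=0$. Hence $\tau\le y^*\le\tau+\delta$, that is,
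\[
\delta\le y^*-x\le2\delta .
\]

\noindent\emph{Step 4: one score for each bloc.}
We choose ballot distributions along a parabola, so that each of them is the unique maximizer of a linear score. For $n\geq 1$, put
\[
\theta_n=2^{-n},\qquad p_n=\frac{1-\theta_n^2}4,\qquad q_n=\frac{1-\theta_n}2,\qquad m_n=\frac{(1+\theta_n)^2}4,\qquad m_n'=m_n-\frac{\theta_n^2}{16}.
\]
Define $s_n:L\to[0,3/2]$ by $s_n(-1)=0$, $s_n(0)=\theta_n$ and $s_n(1)=1+\theta_n$. A voter who is a supporter with probability $p_k$ and an opponent with probability $q_k$ has expected score
\begin{equation}\label{eq:score}
p_k+\theta_n(1-q_k)=m_n-\frac{(\theta_n-\theta_k)^2}4 .
\end{equation}
This equals $m_n$ for $k=n$. It is at most $m_n'$ for $k\ne n$, because then $|\theta_n-\theta_k|\ge\theta_n/2$. If $k=n$ but support is replaced by indifference, the expected score is $m_n-p_n$, which is also at most $m_n'$ since $p_n\ge3/16$.

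Choose $\lambda_n>0$ with $\lambda_nm_n'<y^*-x<\lambda_nm_n$. As $m_n'\ge1/4$, we have $\lambda_n<8\delta$. So $\omega_n=x+\lambda_ns_n$ takes its values in $[x,x+12\delta]\subseteq[0,1]$. Put
\[
\psi_n=\psi_{\omega_n},\qquad y_n^-=x+\lambda_nm_n',\qquad y_n^+=x+\lambda_nm_n .
\]
Then $y_n^-<y^*<y_n^+$, so $\gamma(x,y_n^+)=1$ and $\gamma(x,y_n^-)=0$.

\medskip\noindent\emph{Step 5: the profiles.}
A map $\xi\in\N_0^{\N}$ partitions the society into the sets $V_k=\xi^{-1}(k)$, $k\ge0$. Each map $\xi\mapsto V_k$ is continuous and open into $2^\N$, so preimages of comeagre sets are comeagre. By Baire's theorem, we can fix a partition such that, for all $n\ge1$,
\begin{equation}\label{eq:generic}
\Psi\bigl(t(V_n;x,y_n^+)\bigr)=1\qquad\text{and}\qquad\Psi\bigl(t(\N\setminus V_0;x,y_n^-)\bigr)=0 .
\end{equation}
Draw a random profile $R$ with independent ballots. The members of $V_0$ are opponents. For $k\geq 1$, a member of $V_k$ is a supporter with probability $p_k$ and an opponent with probability $q_k$. Let $B_k=V_k\cap D(a,R)$, and let $P^\varnothing$ be obtained from $R$ by making all supporters indifferent. For every fixed $S$, the ballots of $P^S$ are independent, so \eqref{eq:mean} applies.

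At $P^{\{n\}}$, the mean of $\omega_n$ is $y_n^+$ on $V_n$ by \eqref{eq:score}, and it is at least $x$ everywhere. At $P^{\N\setminus\{n\}}$, it is $x$ on $V_0$ and, by Step 4, at most $y_n^-$ elsewhere. By \eqref{eq:mean}, \eqref{eq:generic} and the monotonicity of $\Psi$, both equalities in \eqref{eq:test} hold almost surely. There are countably many values of $n$, so some realization of $R$ satisfies them all. Hence $\Gamma$ is revealing.

The last assertion of the theorem follows from Proposition \ref{prop:univ}. \qed

\end{document}
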